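# Delay-independent stability of 2D discrete systems with time-varying state delays: an uncomputable margin and an exact LMI criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether stability conditions for 2D discrete Roesser systems with time-varying state delays $d_h(i)$, $d_v(j)$ can be made nonconservative when no bound on the size of the delays is prescribed. The answer depends on how often a delay may read the same sample. If this number is at most a fixed finite $k$, then no algorithm approximates the gain margin of the delayed term within any constant factor, the state dimension being part of the input. In particular, every computable sequence of sufficient linear matrix inequality (LMI) conditions misses systems with arbitrarily large margins. If the number is unrestricted and the delay-free part is stable, then an explicit sequence of LMIs is necessary and sufficient for exponential stability, uniformly over all bounded delays and with time measured in units of the delay bound. The proofs use the theorem MIP\* = RE and Grothendieck's inequality, respectively. An example shows Tsirelson's bound $2\sqrt2$ occurring as an exact stability threshold.

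**Keywords:** 2D discrete systems; Roesser model; time-varying delays; stability margin; undecidability; LMI

## 1. Introduction

The Roesser model [1] describes processes that evolve in two independent directions, and Lyapunov–Krasovskii conditions for its delayed versions have been studied extensively, see for example [2–4]. Huang and Xiang [3] designed reliable controllers for uncertain switched Roesser systems in which the horizontal delay depends only on $i$ and the vertical delay only on $j$. Their design rests on a sufficient LMI condition for a single subsystem [3, Lemma 4]. Such conditions can be refined in many ways, and the basic question is whether refinement can ever remove their conservatism.

For several related problems it can. Exact LMI conditions are known for 2D systems without delays [5, 6] and for 1D delay-independent stability with a constant delay [7]. For 1D systems with structured, norm-bounded, time-varying operator perturbations, the scaled small-gain test is exact [8, 9]. For 1D systems with switching delays in a prescribed range, the worst-case decay rate can be computed to any accuracy [10].

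On the other hand, delay-independent stability with several constant delays is NP-hard [11], and boundedness of switched linear systems is undecidable in discrete time [12] and in continuous time [13]. These results do not rule out computing a stability margin approximately. The joint spectral radius, for instance, can be approximated to any accuracy although boundedness is undecidable.

In this paper, we settle the question for the subsystem model of [3] in the delay-independent setting. The relevant parameter is the *multiplicity* of a delay, the largest number of times that it reads one sample. This is the square of the $\ell^2$ gain of the delay operator.

- For every finite bound on the multiplicity, the margin is uncomputable. No algorithm separates systems that remain stable when the delayed term is multiplied by a large factor from systems that are destabilized by periodic delays of multiplicity one (Theorem 1).
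- With no bound on the multiplicity, a sequence of LMIs characterizes stability in the uniform sense of Definition 1, provided that the delay-free part is stable (Theorem 2).

Both results have the same origin. Since $d_h$ does not depend on $j$ and $d_v$ does not depend on $i$, the two delays behave like two players who cooperate against the system but cannot communicate.

Several tools are borrowed. Theorem 1 is a reduction from the theorem of Ji, Natarajan, Vidick, Wright and Yuen [14], amplified by parallel repetition [15]. Lemma 3 is a variant of the approximation of unitary representations of free groups by finite ones [16], and its proof uses Lax's marriage argument [17]. Theorem 2 uses Grothendieck's inequality [18, 19] and the multiplicativity of the associated semidefinite program, which is familiar from XOR games [20, 21]. The contribution here is the realization of these objects by the two delays of a Roesser system, and the resulting stability theorems.

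Section 2 formulates the problem and recalls two known results. Section 3 contains the two theorems. An example is worked out in Section 4, and Section 5 lists what remains open.

**Notations:** $\mathbb Z_+$ is the set of nonnegative integers and $\mathbb Z_W=\mathbb Z/W\mathbb Z$. Points of $\mathbb Z^2$ are ordered coordinatewise, and $|p-q|=|p_1-q_1|+|p_2-q_2|$. The symbol $\|\cdot\|$ denotes a Hilbert space norm or the induced operator norm, and $X^*$ is the adjoint of $X$. Inequalities between self-adjoint operators are in the semidefinite sense. The *cut norm* $\|B\|_\square$ of a real matrix is the largest absolute value of the sum of the entries of a submatrix.

## 2. Problem formulation and preliminaries

Consider the 2D discrete system

$$\begin{bmatrix}x^h(i+1,j)\\x^v(i,j+1)\end{bmatrix}=A\begin{bmatrix}x^h(i,j)\\x^v(i,j)\end{bmatrix}+A_d\begin{bmatrix}x^h(i-d_h(i),j)\\x^v(i,j-d_v(j))\end{bmatrix},\qquad i,j\in\mathbb Z_+,\tag{1}$$

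where $x^h\in\mathbb R^{n_1}$, $x^v\in\mathbb R^{n_2}$, $n=n_1+n_2$, and the delays take values in $\{0,\dots,d\}$. The boundary data are the values $x^h(i,j)$ for $-d\le i\le0$, $j\ge0$, and $x^v(i,j)$ for $i\ge0$, $-d\le j\le0$. This is system (15) of [3]. It is the case of one mode, no uncertainty and no input of the switched model treated there.

The *multiplicity* of $d_h$ is

$$\max_l\ \#\{i:\ i-d_h(i)=l\},$$

and likewise for $d_v$. Constant delays have multiplicity one. So do delays that reorder samples without repeating any. A delay with values in $[d_L,d_H]$ has multiplicity at most $d_H-d_L+1$. We regard delays as functions on $\mathbb Z$. A delay given on $\mathbb Z_+$ can be extended by the value $d$ without changing its multiplicity.

Define the shifts and the delay operators by

$$(S_hg)(i,j)=g(i-1,j),\qquad (D_hg)(i,j)=g(i-d_h(i),j),$$
$$(S_vg)(i,j)=g(i,j-1),\qquad (D_vg)(i,j)=g(i,j-d_v(j)).$$

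On $\ell^2(\mathbb Z^2)=\ell^2(\mathbb Z)\otimes\ell^2(\mathbb Z)$, the horizontal operators act on the first factor and the vertical ones on the second. The shifts are unitary, and $\|D_h\|^2$, $\|D_v\|^2$ are the two multiplicities. Put

$$M=\operatorname{diag}\{S_hI_{n_1},S_vI_{n_2}\}\,\big(A+A_d\operatorname{diag}\{D_hI_{n_1},D_vI_{n_2}\}\big).\tag{2}$$

Each application of $M$ moves a signal forward by at least $1$ and at most $d+1$ anti-diagonals. The *impulse response* is the finite sum of $n\times n$ blocks

$$G(p,q)=\sum_{m\ge0}M^m(p,q),\qquad p,q\in\mathbb Z^2,$$

and it vanishes unless $q\le p$. If the boundary data are finitely supported, then the solution on $\mathbb Z_+^2$, extended by zero, satisfies $x=Mx+b$ with $b$ finitely supported. Hence $x(p)=\sum_qG(p,q)b(q)$.

**Definition 1** Let $k\in\{1,2,\dots,\infty\}$. The pair $(A,A_d)$ is *$k$-stable* if there are $C,c>0$ such that

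$$\|G(p,q)\|\le C\exp\Big(-\frac{c\,|p-q|}{d+1}\Big)\tag{3}$$

for all $d$, all $p,q$, and all delays with values in $\{0,\dots,d\}$ and multiplicity at most $k$. For $k=\infty$ the delays are arbitrary bounded sequences. The *margin* is

$$\kappa_k(A,A_d)=\sup\{\kappa\ge0:\ (A,\kappa'A_d)\text{ is $k$-stable for all }0\le\kappa'\le\kappa\},\qquad \sup\emptyset=0.$$

**Remark 1** Estimate (3) implies exponential decay of the energy on anti-diagonals, which is the notion used in [3]. Let $y(t)$ be the largest $\ell^2$ norm of $x$ on the anti-diagonals $t-d,\dots,t$, and let $t_0$ lie beyond the support of $b$. After $t_0$, the solution is the response to a forcing supported on $d+1$ anti-diagonals, of norm $O(d+1)y(t_0)$ on each. Young's inequality then gives

$$y(t)\le C'(d+1)^3e^{-c(t-t_0)/(2d+2)}\,y(t_0).$$

This can be applied between consecutive switches. Thus a finite family of $k$-stable subsystems, switched by a signal $\sigma(i+j)$, is exponentially stable for the same delays if the average dwell time exceeds $c_0(d+1)\ln(d+2)$, with $c_0$ independent of $d$.

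**Definition 2** A *game* $\mathcal G$ consists of an integer $K$, a rational probability distribution $\pi$ on $\{1,\dots,K\}^2$, and a function $\chi:\{1,\dots,K\}^4\to\{0,1\}$. For families of operators $E=(E^\alpha_a)$ and $F=(F^\beta_b)$, put

$$\mathcal G[E,F]=\sum_{\alpha,\beta,a,b=1}^K\pi(\alpha,\beta)\chi(\alpha,\beta,a,b)\,E^\alpha_a\otimes F^\beta_b .$$

The *entangled value* $\omega(\mathcal G)$ is the supremum of $\|\mathcal G[E,F]\|$ over all families on Hilbert spaces satisfying

$$E^\alpha_a\ge0,\quad \sum_aE^\alpha_a\le I,\qquad F^\beta_b\ge0,\quad \sum_bF^\beta_b\le I.\tag{4}$$

The supremum is unchanged if the spaces are finite-dimensional and the operators are orthogonal projections whose sums in (4) equal $I$. This standard fact follows by compressing to finite-dimensional subspaces, adding the deficit to one outcome, and applying Naimark's dilation.

**Lemma 1** [14, 15] There is an algorithm which, given a Turing machine $\mathcal T$ and a rational $\delta>0$, outputs a game $\mathcal G$ such that $\omega(\mathcal G)=1$ if $\mathcal T$ halts on the empty input, and $\omega(\mathcal G)\le\delta$ otherwise.

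For $\delta=1/2$ this is the main result of [14]. Smaller $\delta$ is obtained by $r$-fold parallel repetition, which preserves the value $1$. By [15, Theorem 1], it turns a value $1-\varepsilon$ into at most $c\,s\,\varepsilon^{-17}r^{-1/4}\log r$, where $s$ is the answer length and $c$ is universal. The alphabets can be given a common size by adding questions of probability zero and answers that always lose.

**Lemma 2** [18, 19] For every real matrix $B$ there are diagonal matrices $\Lambda_1,\Lambda_2$ such that

$$\begin{bmatrix}\Lambda_1&B\\B^T&\Lambda_2\end{bmatrix}\ge0,\qquad \operatorname{tr}\Lambda_1+\operatorname{tr}\Lambda_2\le16\|B\|_\square .$$

This is the factorization form of Grothendieck's inequality, combined with $K_G<2$ and $\|B\|_{\infty\to1}\le4\|B\|_\square$.

## 3. Main results

### 3.1 Delays of bounded multiplicity

In this subsection, we show that a pair of periodic delays can imitate any finite-dimensional entangled strategy. The first step is to imitate unitary matrices by a cyclic shift and one further permutation.

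**Lemma 3** Let $U_0,U_1$ be unitary $r\times r$ matrices, and put

$$\hat S=\begin{bmatrix}U_0&0\\0&U_1\end{bmatrix},\qquad \hat J=\begin{bmatrix}0&I\\I&0\end{bmatrix}.$$

For every $\varepsilon>0$ there are an integer $W$, a $W\times W$ permutation matrix $J$ with $J^2=I$, and a $W\times2r$ matrix $\Theta$ such that

$$\|\Theta^*\Theta-I\|\le\varepsilon,\qquad \|S\Theta-\Theta\hat S\|\le\varepsilon,\qquad J\Theta=\Theta\hat J,$$

where $(Sg)(i)=g(i-1)$ is the cyclic shift on $\mathbb Z_W$.

**Proof** Partition the unit sphere of $\mathbb C^r$ into cells $Z_1,\dots,Z_\nu$ of equal measure and diameter at most $\eta$, and choose $y_s\in Z_s$. Define $\Theta_0:\mathbb C^r\to\mathbb C^\nu$ by

$$(\Theta_0\xi)(s)=\sqrt{r/\nu}\;y_s^*\xi .$$

The average of $r\,yy^*$ over the sphere is $I$, so $\|\Theta_0^*\Theta_0-I\|\le2r\eta$.

Let $l\in\{0,1\}$. Since $U_l^*$ preserves measure, any $t$ of the sets $U_l^*Z_s$ together meet at least $t$ cells. By Hall's theorem there is a permutation $\varpi_l$ such that $U_l^*Z_s$ meets $Z_{\varpi_l(s)}$ for every $s$. Hence $\|y_{\varpi_l(s)}-U_l^*y_s\|\le2\eta$. The permutation matrix $(\Pi_lg)(s)=g(\varpi_l(s))$ therefore satisfies

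$$\|\Pi_l\Theta_0-\Theta_0U_l\|\le2\eta\sqrt r .$$

Let $S_L$ be the cyclic shift on $\mathbb Z_L$ and $\mathbf 1_L$ the vector of ones. Put $W=2\nu L$ and

$$S'=(\Pi_0\oplus\Pi_1)\otimes S_L,\qquad J=\begin{bmatrix}0&I_\nu\\I_\nu&0\end{bmatrix}\otimes I_L,\qquad \Theta=(\Theta_0\oplus\Theta_0)\otimes L^{-1/2}\mathbf 1_L .$$

Then $J\Theta=\Theta\hat J$, and the two estimates above hold for $\Theta$ and the pair $S',\hat S$.

Every cycle of $S'$ has length at least $L$, so there are at most $2\nu$ cycles. By changing one row for each cycle, we join them into a single cycle $S$. Every entry of $\Theta\xi$ is at most $\|\Theta_0\|\|\xi\|/\sqrt L$ in modulus, so

$$\|(S-S')\Theta\|\le2\|\Theta_0\|\sqrt{2\nu/L}.$$

Choose $\eta$ small and then $L$ large, and number the points along the cycle. The proof is completed.

**Theorem 1** There is an algorithm which, given a Turing machine $\mathcal T$ and an integer $R\ge1$, outputs dimensions $n_1,n_2$ and rational matrices $A,A_d$, with $A$ nilpotent, such that the following hold.

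**(a)** If $\mathcal T$ does not halt, then $(A,\kappa A_d)$ is $R$-stable for every $0\le\kappa\le R$.

**(b)** If $\mathcal T$ halts, then there are periodic delays $d_h,d_v$ of multiplicity one for which system (1) has an unbounded solution with finitely supported boundary data.

**Proof** Let $\mathcal G$ be the game of Lemma 1 for $\delta=1/(10R^6)$.

*Step 1. Construction of the system.* Put $\ell=2K^2$, $N=\ell+1$, and $s(z)=(2+z+z^{-1})/4$. The function $s$ maps the unit circle onto $[0,1]$. For $a=1,\dots,K$ define

$$\varphi_a(z)=\sum_{l:\ (a-1)/K\le l/\ell<a/K}\binom{\ell}{l}s(z)^l\,(1-s(z))^{\ell-l}.$$

These are Laurent polynomials with rational coefficients and exponents in $[-\ell,\ell]$. Choose $z_a$ on the unit circle with $s(z_a)=(a-\frac12)/K$. By Chebyshev's inequality for the binomial distribution, $1-\varphi_a(z_a)\le K^2/\ell$. Thus

$$\varphi_a\ge0\ \text{ and }\ \sum_a\varphi_a\le1\ \text{ on the unit circle},\qquad \varphi_a(z_a)\ge\tfrac12 .\tag{5}$$

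Define the noncommutative polynomials

$$T^\alpha_a(S,D)=S^{N-\alpha}\,D\,S^N\varphi_a(S)\,D\,S^\alpha,\qquad P=\mathcal G\big[T(S_h,D_h),\,T(S_v,D_v)\big].\tag{6}$$

Every monomial of $T^\alpha_a$ has the form

$$S^{k_3}DS^{k_2}DS^{k_1}=S^{k_3-1}(SD)S^{k_2-1}(SD)S^{k_1},\qquad k_1,k_2,k_3\ge1.$$

So every monomial of $5P$ is a product of factors $S_h$, $S_hD_h$, $S_v$, $S_vD_v$, and we may apply the horizontal factors first.

Introduce a scalar vertical state $x_0$. For each monomial introduce a chain of new scalar states leading from $x_0$ back to $x_0$, with one link for each factor. A horizontal factor ends in a horizontal state and a vertical factor in a vertical state. The first link carries the coefficient of the monomial and the others carry $1$.

A link $S_h$ or $S_v$ is an entry of $A$. A link $S_hD_h$ always starts from a horizontal state, and a link $S_vD_v$ from a vertical one, so these links are entries of $A_d$. Each chain contains exactly four of them. In particular the graph of $A$ has no cycle, and $A$ is nilpotent. For the pair $(A,\kappa A_d)$, eliminating the chain states from $x=Mx$ leaves

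$$x_0=5\kappa^4Px_0.\tag{7}$$

*Step 2. Proof of (a).* Let the delays have multiplicity at most $R$. In either direction we can write $T^\alpha_a=X_\alpha\varphi_a(S)Y_\alpha$, where

$$X_\alpha=S^{N-\alpha}DS^N,\qquad Y_\alpha=DS^\alpha$$

have norm at most $\sqrt R$. Since $S$ is unitary on $\ell^2(\mathbb Z)$, (5) shows that both families

$$\tilde X^\alpha_a=R^{-1}X_\alpha\varphi_a(S)X_\alpha^*,\qquad \tilde Y^\alpha_a=R^{-1}Y_\alpha^*\varphi_a(S)Y_\alpha$$

satisfy (4). Split each $\varphi_a(S)$ into two square roots and apply the Cauchy–Schwarz inequality, with the weights $\pi\chi\ge0$. For unit vectors $\xi,\eta$ this gives

$$|\langle\eta,P\xi\rangle|\le R^2\,\langle\eta,\mathcal G[\tilde X_h,\tilde X_v]\eta\rangle^{1/2}\,\langle\xi,\mathcal G[\tilde Y_h,\tilde Y_v]\xi\rangle^{1/2}\le R^2\omega(\mathcal G).$$

If $\mathcal T$ does not halt, it follows that $\|5\kappa^4P\|\le5R^6\delta=\frac12$ for $0\le\kappa\le R$.

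Fix $q\le p$, and let the subscript $Q$ denote compression to the rectangle with corners $q$ and $p$. All our operators are causal, so the compression of a product is the product of the compressions. Consequently $G(p,q)$ is a block of $(I-M_Q)^{-1}$.

The part of $M_Q$ acting among the chain states is nilpotent, of index at most the length of the longest chain. The corresponding Schur complement of $I-M_Q$ is $I-5\kappa^4P_Q$, whose inverse has norm at most $2$. Hence

$$\|(I-M_Q)^{-1}\|\le C_0,\tag{8}$$

where $C_0$ does not depend on $d$, on the delays, or on $Q$.

Let $\Omega$ be multiplication by $e^{c(i+j)/(d+1)}$. Conjugation by $\Omega$ multiplies each link by a function with values in $[1,e^c]$. Therefore

$$\|\Omega M_Q\Omega^{-1}-M_Q\|\le C_1(e^c-1),$$

with $C_1$ again independent of $d$, the delays and $Q$. Choose $c>0$ with $C_0C_1(e^c-1)\le\frac12$. Then $\|\Omega(I-M_Q)^{-1}\Omega^{-1}\|\le2C_0$. The $(p,q)$ block of this operator is $e^{c|p-q|/(d+1)}G(p,q)$, and (3) follows.

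*Step 3. From a strategy to permutations.* Suppose now that $\mathcal T$ halts. There are finite-dimensional projective families $E,F$ with $\|\mathcal G[E,F]\|>4/5$.

If $S$ is unitary, $J$ is a unitary involution and $D=S^{-N}J$, then (6) becomes

$$T^\alpha_a(S,D)=S^{-\alpha}J\varphi_a(S)JS^\alpha\ge0.\tag{9}$$

Let $E$ act on $\mathcal H$, and let $e_\alpha$, $\alpha\in\mathbb Z_K$, be the standard basis of $\mathbb C^K$. Define unitaries on $\mathbb C^K\otimes\mathcal H$ by

$$U_0(e_\alpha\otimes\xi)=e_{\alpha+1}\otimes\xi,\qquad U_1(e_\alpha\otimes\xi)=e_\alpha\otimes\sum_az_aE^\alpha_a\xi .$$

Form $\hat S$ and $\hat J$ as in Lemma 3. On the first summand, the operator (9) for this pair equals $U_0^{-\alpha}\varphi_a(U_1)U_0^\alpha$. It preserves $e_0\otimes\mathcal H$, where by (5) it acts as

$$\sum_{a'}\varphi_a(z_{a'})E^\alpha_{a'}\ \ge\ \tfrac12E^\alpha_a .$$

Do the same for $F$ in the vertical direction. The resulting value of $P$ has norm at least $\frac14\|\mathcal G[E,F]\|>\frac15$.

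Apply Lemma 3 in each direction. The map $\Theta_h\otimes\Theta_v$ is an isometry up to $O(\varepsilon)$, and it intertwines the old and the new value of $P$ up to $O(\varepsilon)$, with constants depending only on the game. For small $\varepsilon$ we obtain cyclic shifts on $\mathbb Z_{W_h}$ and $\mathbb Z_{W_v}$, and permutation matrices

$$D_h^0=S_h^{-N}J_h,\qquad D_v^0=S_v^{-N}J_v,$$

at which the value $\hat P$ of $P$ has norm greater than $\frac15$. By (9), $\hat P$ is positive semidefinite. So it has an eigenvalue $\lambda>\frac15$.

*Step 4. From permutations to delays.* Write $(D_h^0g)(i)=g(\varrho(i))$, where $\varrho$ is a permutation of $\mathbb Z_{W_h}$. Let $d_h^0(i)\in\{0,\dots,W_h-1\}$ be determined by

$$i-d^0_h(i)\equiv\varrho(i)\pmod{W_h},$$

and define $d_v^0$ likewise. With $W=W_hW_v$ and a large integer $L$, put

$$d_h=d_h^0+LW,\qquad d_v=d_v^0+LW.$$

These delays are $W$-periodic. If $i-d_h(i)=i'-d_h(i')$, then $\varrho(i)=\varrho(i')$. Hence $i\equiv i'\pmod{W_h}$, so $d_h(i)=d_h(i')$ and $i=i'$. Thus both delays have multiplicity one.

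We look for a solution of (7) on $\mathbb Z^2$, with $\kappa=1$, of the form

$$x_0(i,j)=\mu^{i+j}\psi(i,j),\qquad \mu=e^{\zeta/(LW)},\qquad \psi:\mathbb Z_{W_h}\times\mathbb Z_{W_v}\to\mathbb C.$$

On $\psi$, the operator $S_h$ acts as $\mu^{-1}$ times the cyclic shift, and $D_h$ acts as $e^{-\zeta}\operatorname{diag}\{\mu^{-d_h^0(i)}\}D_h^0$. The same holds vertically. So (7) reads $\psi=5P_L(\zeta)\psi$, where the matrix $P_L$ is entire in $\zeta$ and

$$P_L(\zeta)\to e^{-4\zeta}\hat P\qquad\text{locally uniformly as }L\to\infty .$$

The function $\det(I-5e^{-4\zeta}\hat P)$ is not identically zero, and it vanishes at $\zeta=\frac14\ln(5\lambda)>0$. By Hurwitz's theorem, for large $L$ the function $\det(I-5P_L(\zeta))$ has a zero with $\operatorname{Re}\zeta>0$. After filling in the chain states, we have a complex solution on $\mathbb Z^2$ of the form

$$x(i,j)=\mu^{i+j}\Psi(i,j),\qquad |\mu|>1,\tag{10}$$

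with $\Psi\ne0$ and $W$-periodic in both variables.

It remains to pass to finitely supported boundary data. Call a solution *elementary* if one scalar entry of its boundary data equals $1$ and all the others vanish. Moving that entry by $W$ along its boundary translates the solution. So there are only finitely many elementary solutions up to translation.

Suppose that all of them are bounded. They are then bounded by a common constant. The value of (10) at $(i,j)\in\mathbb Z_+^2$ is a linear combination of elementary solutions, whose coefficients are the boundary values of (10) at points $\le(i,j)$. Therefore

$$\|x(i,j)\|\le C_2\sum_{l=0}^{\max(i,j)}|\mu|^l\le C_3|\mu|^{\max(i,j)}.$$

This contradicts (10) along the points $(i_0+lW,\,j_0+lW)$, $l\to\infty$, where $\Psi(i_0,j_0)\ne0$. Hence some elementary solution is unbounded. The proof is completed.

**Corollary 1** Fix a finite $k\ge1$ and a number $\rho\ge1$.

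**(i)** No algorithm computes $\kappa_k(A,A_d)$ within the factor $\rho$ for all rational pairs of all dimensions.

**(ii)** Consider any algorithm, possibly nonterminating, that accepts only $k$-stable rational pairs. Then there is a rational pair with $\kappa_k(A,A_d)\ge\rho$ that it never accepts.

**Proof** Apply Theorem 1 with $R>\max\{k,\rho^2\}$. Then $\kappa_k\ge R$ if $\mathcal T$ does not halt. If $\mathcal T$ halts, the pair is not $k$-stable and $\kappa_k\le1$. An algorithm as in (i) would therefore decide the halting problem. An algorithm that violated (ii) would accept the constructed pair exactly when $\mathcal T$ does not halt, and would thus enumerate the nonhalting machines. The proof is completed.

**Remark 2** Statement (ii) covers any effectively generated sequence of sufficient LMI or sum-of-squares conditions, whatever Lyapunov functionals they come from. It also covers tests for the uncertain switched model of [3] over the same class of delays, since (1) is a special case. The uniformity in Definition 1 is not the source of the difficulty: in case (b), a single periodic pair of delays produces an unbounded solution.

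**Remark 3** The bound (8) uses only that $D_h$ and $D_v$ are causal, have norm at most $\sqrt R$, and act on one coordinate each. So the $\ell^2$ robust stability margin against such operator perturbations cannot be approximated either. The exact 1D small-gain theorems [8, 9] therefore have no computable counterpart for this 2D structure.

### 3.2 Arbitrary bounded delays

We now remove the restriction on multiplicity. Treat $S_h,D_h,S_v,D_v$ as symbols, subject only to the rule that horizontal symbols commute with vertical ones. Expanding (2) gives

$$M^m=\sum_{u,v}M_m(u,v)\;u(S_h,D_h)\,v(S_v,D_v),\tag{11}$$

where $u,v$ are words in the letters $S,D$. Each term contains $m$ letters $S$ and at most $m$ letters $D$. The coefficients $M_m(u,v)\in\mathbb R^{n\times n}$ depend only on $A$ and $A_d$. Let $\mathbf M_m$ be the finite block matrix with blocks $M_m(u,v)$.

Given a delay $d_h$, start at an integer and read a word from left to right, moving from $i$ to $i-1$ at each $S$ and from $i$ to $i-d_h(i)$ at each $D$. We say that the word *leads* from the starting point to the end point. Then

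$$M^m(p,q)=\sum_{u\in\mathcal U,\ v\in\mathcal V}M_m(u,v),\tag{12}$$

where $\mathcal U$ consists of the words leading from $p_1$ to $q_1$ under $d_h$, and $\mathcal V$ of those leading from $p_2$ to $q_2$ under $d_v$.

The sum in (12) always runs over a product set. The next lemma shows that essentially every product set occurs.

**Lemma 4** Let $\mathcal U$ be a nonempty set of words, each with exactly $a\le m$ letters $S$ and $r\le m$ letters $D$. Let $L>m$ and $w=(2^{2m+1}+2)L$. There are a delay with values in $\{0,\dots,2w\}$ and an integer $p_1\ge L+rw$ such that:

**(i)** a word with fewer than $L$ letters $S$ leads from $p_1$ to $L$ if and only if it belongs to $\mathcal U$;

**(ii)** every word leading from $p_1$ to $L$ has at most $r$ letters $D$.

**Proof** Call $\{lw,\dots,(l+1)w-1\}$ the $l$th *layer*. A *node* is a prefix of a word in $\mathcal U$ that is empty or ends in $D$. Its *level* is $r$ minus its number of letters $D$. Number the nodes by distinct integers $\nu(u)\in\{1,\dots,2^{2m+1}\}$. Assign to a node $u$ of level $l$ the following point of the $l$th layer:

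$$\operatorname{pos}(u)=\begin{cases}lw+\nu(u)L,&l\ge1,\\ L+a-(\text{number of letters $S$ in }u),&l=0.\end{cases}$$

If both $u$ and $uS^tD$ are nodes, call $i=\operatorname{pos}(u)-t$ *special* and set

$$i-d_h(i)=\operatorname{pos}(uS^tD).$$

This is unambiguous, because $t\le m<L$ and $u$ has level at least $1$. For every other $i$, let $i-d_h(i)$ be the smallest point of the preceding layer. Put $p_1=\operatorname{pos}(\emptyset)$.

Every letter $D$ moves down exactly one layer, and no letter moves up. This gives the bound $2w$ on the delay, and also (ii).

Now read a word with fewer than $L$ letters $S$. By induction on the number of letters read, one of two cases holds at every moment.

1. The part already read is $uS^t$ with $u$ a node, and the position is $\operatorname{pos}(u)-t$.
2. The position is $lw-t$ for some integer $l$ and some $0\le t<L$, where $t$ is the number of letters $S$ read since the last $D$.

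Indeed, in case 1 the position cannot be a special point of another node, since nodes of the same positive level are at least $L$ apart. So the next $D$ either leads to the next node or to a multiple of $w$. In case 2 the position is never special and never equal to $L$, so case 2 persists.

Consequently the word ends at $L$ exactly when it equals $uS^t$, where $u$ is a node of level $0$ and the total number of letters $S$ is $a$. These are precisely the words of $\mathcal U$. The proof is completed.

**Theorem 2** For real matrices $A,A_d$, the following are equivalent.

**(i)** Both $(A,0)$ and $(A,A_d)$ are $\infty$-stable.

**(ii)** For some $m\ge1$ there are diagonal matrices $\Lambda_1,\Lambda_2$ such that

$$\begin{bmatrix}\Lambda_1&\mathbf M_m\\ \mathbf M_m^T&\Lambda_2\end{bmatrix}>0,\qquad \operatorname{tr}\Lambda_1+\operatorname{tr}\Lambda_2<\frac2n .\tag{13}$$

**(iii)** The LMI (13) is feasible for all sufficiently large $m$.

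**(iv)** $(A,\kappa A_d)$ is $\infty$-stable for every $0\le\kappa\le1$.

Consequently, $\kappa_\infty(A,A_d)$ is the supremum of those $\kappa$ for which (13), formed with $(A,\kappa A_d)$, is feasible at some order. For rational data it is the limit of a computable nondecreasing sequence.

**Proof** The implications (iii) $\Rightarrow$ (ii) and (iv) $\Rightarrow$ (i) are immediate.

*(ii) $\Rightarrow$ (iv).* Put $\gamma=(\operatorname{tr}\Lambda_1+\operatorname{tr}\Lambda_2)/2<1/n$. By (13),

$$\mathbf M_m=\Lambda_1^{1/2}X\Lambda_2^{1/2},\qquad\|X\|\le1.$$

Fixing a row index and a column index inside the $n\times n$ blocks gives a scalar submatrix indexed by pairs of words. It has a factorization of the same kind, in which the geometric mean of the two traces is at most $\gamma$. Tensor products preserve this form. Hence any $l$ such submatrices $B_1,\dots,B_l$ satisfy

$$\big|\xi^T(B_1\otimes\cdots\otimes B_l)\,\eta\big|\le\gamma^l\tag{14}$$

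for all vectors $\xi,\eta$ with entries in $[0,1]$.

Write $t=lm+m'$ with $0\le m'<m$. Expand $M^t=(M^m)^lM^{m'}$ over the at most $n^l$ choices of intermediate state indices and over the finitely many terms of $M^{m'}$. A function of a concatenated word is a function of the tuple of its pieces, so (14) applies to each summand. We obtain

$$\Big\|\sum_{u,v}\xi(u)\eta(v)M_t(u,v)\Big\|\le C_4\,(n\gamma)^{\lfloor t/m\rfloor}\tag{15}$$

for all functions $\xi,\eta$ from words to $[0,1]$.

Replacing $A_d$ by $\kappa A_d$ multiplies each term by $\kappa$ for every letter $D$ in $u$ and in $v$. By (12), the block $M^t(p,q)$ for $(A,\kappa A_d)$ therefore has the form estimated in (15), whatever the delays are. This block vanishes for $t<|p-q|/(d+1)$. Summing (15) over the remaining $t$ gives (3).

*(i) $\Rightarrow$ (iii).* For a formal polynomial such as (11), let $\|\cdot\|_1$ be the sum of the norms of its coefficients. This norm is submultiplicative. Let $M_{m,r}$ be the part of $M^m$ containing $r$ letters $D$.

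The coefficients of $M_{m,0}$ are values of the impulse response of $(A,0)$. So (3) with $d=0$ gives $\|M_{m,0}\|_1\le C_5\beta_0^m$ for some $0<\beta_0<1$. Choosing the $r$ factors of $M^m$ that contain $A_d$, we get

$$\|M_{m,r}\|_1\le C_5\binom mrC_6^{\,r}\beta_0^m .$$

Take $0<\theta<1$ so small that $\beta_1=\beta_0(1+\theta C_6)<1$. Then for every $r_0\ge0$,

$$\sum_{r\le r_0}\|M_{m,r}\|_1\le\theta^{-r_0}\sum_r\theta^r\|M_{m,r}\|_1\le C_5\,\theta^{-r_0}\beta_1^m.\tag{16}$$

Next, let $\mathcal U$ be a nonempty set of words with $a_1$ letters $S$ and $r_1$ letters $D$. Let $\mathcal V$ be such a set with $a_2$ and $r_2$ letters, where $a_1+a_2=m$ and $r=r_1+r_2\le m$. Apply Lemma 4 in both directions with the same $L$, and take $q=(L,L)$ and $d=2w$. Then

$$\frac{|p-q|}{d+1}\ge\frac{rw}{2w+1}\ge\frac r3 .$$

By (12) and Lemma 4, $G(p,q)$ equals $\sum_{\mathcal U\times\mathcal V}M_m(u,v)$ plus terms with at least $L$ letters $S$ and at most $r$ letters $D$. By (16), these additional terms contribute at most $C_5\theta^{-r}\sum_{t\ge L}\beta_1^t$. Apply (3) for $(A,A_d)$ and let $L\to\infty$. This gives

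$$\Big\|\sum_{u\in\mathcal U,\ v\in\mathcal V}M_m(u,v)\Big\|\le Ce^{-cr/3}.\tag{17}$$

Choose $\vartheta>0$ with $\theta^{-\vartheta}\beta_1<1$. Split an arbitrary submatrix of $\mathbf M_m$ according to the two state indices and the letter counts $(a_1,r_1,r_2)$. Use (16) for $r\le\vartheta m$ and (17) for $r>\vartheta m$. The result is

$$\|\mathbf M_m\|_\square\le n^2\Big(C_5(\theta^{-\vartheta}\beta_1)^m+(m+1)^3Ce^{-c\vartheta m/3}\Big)\longrightarrow0 .$$

For all large $m$, Lemma 2 now provides $\Lambda_1,\Lambda_2$ of total trace less than $2/n$. Adding a small multiple of the identity to each gives (13).

Finally, the formula for $\kappa_\infty$ is the equivalence of (ii) and (iv), applied to $(A,\kappa A_d)$. The inequalities (13) are strict, so it suffices to enumerate $m$ and rational $\kappa,\Lambda_1,\Lambda_2$. The proof is completed.

**Remark 4** Theorems 1 and 2 are consistent, although arbitrary delays form the larger class. The delay built in Lemma 4 records the word read so far and then merges many records into one point, which requires unbounded multiplicity. Delays of multiplicity at most $k$ are instead limited by the $\ell^2$ bound of Step 2, and that bound leads to the entangled value of the game.

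## 4. Numerical example

In this section, we compute the margin of a small system exactly. Let

$$H=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad P=\sum_{a,b=1}^2H_{ab}\,\big(S_h^aD_hS_h^{3-a}\big)\big(S_v^bD_vS_v^{3-b}\big).$$

Realize $P$ by chains as in Step 1 of Theorem 1. There are four chains of six links, so $n=21$. The pair $(A,\kappa A_d)$ gives the loop $x_0=\kappa^2Px_0$.

*Constant delays.* Here all the operators commute and $P=2S_h^3D_hS_v^3D_v$. The system is exponentially stable exactly when $2\kappa^2<1$.

*Delays $d_h(i)$, $d_v(j)$.* The coefficient matrix of $P^l$ is $H^{\otimes l}$. Since $\|H\|=\sqrt2$, we have

$$\|H^{\otimes l}\|_{\infty\to1}\le(2\sqrt2)^l .$$

Equality holds for even $l$, because $H\otimes H$ has the eigenvector $(1,1,1,-1)^T$ with eigenvalue $2$.

Each entry of $M^{6l}$ is a sum of boundedly many terms, obtained from $(\kappa^2P)^l$ or $(\kappa^2P)^{l-1}$ by multiplying on both sides by monomials from a fixed finite set. If $2\sqrt2\kappa^2<1$, then $\|\mathbf M_{6l}\|_\square\to0$, and (13) is feasible by Lemma 2.

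If $2\sqrt2\kappa^2\ge1$, then $\|\mathbf M_{12l}\|_\square\ge\frac14$ for all $l$. Feasibility of (13) would force this norm to be less than $1/n$, so condition (iii) of Theorem 2 fails. Therefore $\kappa_\infty=8^{-1/4}$.

*Delays depending on both $i$ and $j$.* The loop is a contraction in the supremum norm when $4\kappa^2<1$. For the converse, take the delays of Lemma 4 for the words of $P^l$, with $L$ large. At the last vertical letter $D$, the current point $(i,j)$ determines the indices $a_1,\dots,a_{l-1}$ and $b_1,\dots,b_{l-1}$. Redirect this jump to the smallest point of the preceding layer whenever $\prod_{t<l}H_{a_tb_t}=-1$. The impulse response of $x_0$ becomes $\kappa^{2l}(4^{l-1}+2^{l-1})$, which is unbounded in $l$ if $4\kappa^2>1$.

The three thresholds are as follows.

| Delays | Critical value of $\kappa^{-2}$ | Margin |
|---|---|---|
| constant | $2$ | $0.7071$ |
| $d_h(i)$, $d_v(j)$ | $2\sqrt2$ | $0.5946$ |
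| $d_h(i,j)$, $d_v(i,j)$ | $4$ | $0.5000$ |

The numbers $2$, $2\sqrt2$ and $4$ are the classical, quantum [20] and algebraic bounds of the CHSH inequality. In particular, a stability argument that would also apply to delays depending on both coordinates cannot be exact for system (1).

## 5. Conclusions

This paper has determined whether conservatism can be removed from delay-independent stability tests for Roesser systems with delays $d_h(i)$ and $d_v(j)$. Under any finite bound on the multiplicity it cannot, since the margin is not computable within any constant factor. For arbitrary bounded delays and a stable delay-free part it can, since the LMIs (13) characterize uniform exponential stability.

Three questions are not answered here. We do not know whether Theorem 1 holds in a fixed state dimension. We also do not know whether $\kappa_\infty$ can be approximated from above, or whether it changes when the constants in (3) may depend arbitrarily on the delay bound.
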